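# The Price of Private Everlasting Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor is trained on a finite sample and then labels an endless stream of queries, protecting both the sample and the queries [Naor, Nissim, Stemmer and Yan, 2023]. Such predictors exist for every class of finite VC dimension. The known constructions use a sample proportional to $1/\varepsilon^2$, whereas private learning, when it is possible at all, costs only $1/\varepsilon$.

We determine the exponent of $1/\varepsilon$ for every class of finite VC dimension. If the Littlestone dimension is finite, private learning already gives exponent $1$. We prove that for *every* other class the exponent is exactly $3/2$: up to logarithmic factors, the sample complexity is $\alpha^{-1}\varepsilon^{-3/2-o(1)}$. The upper bound rests on a new way to aggregate votes. It lets $K$ hypotheses from any VC class privately answer $K^{3-o(1)}$ adaptive queries, where composition allows $K^2$, while the privacy loss of each query is only $K^{-2+o(1)}$.

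## 1 Introduction

A concept class can be PAC learned exactly when its VC dimension is finite. It can be learned with differential privacy exactly when its Littlestone dimension is finite [Alon et al., 2019; Bun et al., 2020]. The second condition excludes thresholds, halfspaces and most other geometric classes.

Dwork and Feldman [2018] suggested keeping the hypothesis secret and releasing only its predictions. Naor, Nissim, Stemmer and Yan [2023] showed that a finite sample can then support infinitely many predictions. Their predictor learns from the queries, as they proved it must, and protects the queries too. It exists for every class $C$ of finite VC dimension and uses $\tilde O(\mathrm{VC}(C)^2/(\alpha\varepsilon^2))$ examples, in the form quoted by Stemmer [2024].

**The role of the privacy parameter.** In private learning, subsampling turns any learner with $\varepsilon=1$ into one whose cost is proportional to $1/\varepsilon$. This argument fails for everlasting prediction, because a query must be answered whether or not it is sampled.

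The known constructions pay $1/\varepsilon^2$ for the following reason. By composition, $n$ records support about $(\varepsilon n)^2$ answers, and the predictor must answer $n$ queries before it can replace these records. The dependence on $\varepsilon$ therefore measures a cost that is particular to this model. We ask what this cost really is.

### 1.1 Our contributions

**A dichotomy for all concept classes.** We prove:

**Theorem 1.1** (informal version of Theorems 3.1 and 5.4). *Let $C$ be any class of finite VC dimension and infinite Littlestone dimension. Private everlasting prediction for $C$ requires $\Omega(\alpha^{-1}\varepsilon^{-3/2})$ examples. For every $\eta>0$, it is possible with $\tilde O_{C,\eta}(\alpha^{-1}\varepsilon^{-3/2-\eta})$ examples.*

A class of finite Littlestone dimension has a private learner with $\tilde O_C(1/(\alpha\varepsilon))$ examples [Bun et al., 2020]. Such a learner is an everlasting predictor that never uses its queries. Hence no class has an exponent strictly between $1$ and $3/2$, and none has an exponent above $3/2$.

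**The price paid by the queries.** Let the training set and the queries have separate privacy parameters $\varepsilon_Q\le\varepsilon_S$. For the classes in Theorem 1.1, the sample complexity becomes $\alpha^{-1}\varepsilon_S^{-1}\varepsilon_Q^{-1/2-o(1)}$ (Remark 5.5). Naor et al. showed that a predictor for such a class cannot ignore its queries. Our bound says how much privacy the queries must give up.

**Voting beyond composition.** Call $K$ concepts from $C$ *teachers*. A query is *contested* if each label gets at least a tenth of their votes.

**Theorem 1.2** (informal version of Theorem 5.3). *For every class of finite VC dimension there is a mechanism that withstands $K^{3-o(1)}$ contested queries and answers the uncontested ones with the teachers' majority. The privacy loss is $o(\log K)$ for a teacher and $K^{-2+o(1)}$ for a query.*

Take $K\approx\varepsilon^{-1/2}$ and train the teachers on roughly an $\varepsilon$ fraction of the data. The data then has size about $K/\varepsilon\approx K^3$, which is also the number of queries that can be answered.

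The mechanism uses three ideas.

- **Probes.** By sample compression for the dual class, a query can be replaced by a *probe*: an object described by constantly many teachers, on which almost all teachers vote as they do on the query. There are only polynomially many probes.
- **Synthetic voters.** We replace the teachers by $K^{1-o(1)}$ *voters*, which are functions on probes. Each voter has many descriptions by disjoint sets of teachers, so no teacher is essential to it. The voters also pass a family of statistical tests that the teachers pass.
- **Charging.** Two probes for the same query split only $K^{o(1)}$ voters. A teacher who influences the choice of probe therefore moves the answer by about $1/K$, and can afford to do so $K^2$ times. Noisy counters spread this work over all $K$ teachers.

### 1.2 Related work

**Private prediction.** Private voting among teachers goes back to Papernot et al. [2017], Dwork and Feldman [2018] and Bassily et al. [2018]. We keep the phase structure of Naor et al. [2023], including their use of `LabelBoost`, and replace their voting step.

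Stemmer [2024] gave predictors for $d$-dimensional rectangles with $\tilde O(d/(\alpha\varepsilon^2))$ examples. Yan [2026] answers $T$ queries from a sample polylogarithmic in $T$, for oblivious streams or for halfspaces, but does not protect the queries. Moran and Yan [2026] give a private learner whose sample complexity is nearly linear in the Littlestone dimension.

**Techniques.** Our descriptions are the compression schemes of Moran and Yehudayoff [2016]. We bound sensitivity by optimizing over deletions, an idea from the literature on Lipschitz extensions; see Linder et al. [2025] and Dharangutte and Sanyal [2026]. Retiring individuals who have spent their budget follows Kaplan et al. [2021] and Feldman and Zrnic [2021]. The counters are those of Dwork et al. [2010] and Chan et al. [2011]. The lower bound starts from the Ramsey reduction of Alon et al. [2019].

### 1.3 Discussion and open problems

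1. Our upper bound is for a fixed class. Its constant, and the degree of its polylogarithmic factor, grow very quickly with $\mathrm{VC}(C)$ and $1/\eta$. It does not improve the known dependence on the VC dimension. Is $\mathrm{poly}(\mathrm{VC}(C))\cdot\alpha^{-1}\varepsilon^{-3/2}$ achievable?
2. The construction is not computationally efficient.
3. We do not know whether the factor $\varepsilon^{-o(1)}$ can be made polylogarithmic.

## 2 Preliminaries

### 2.1 Preliminaries from differential privacy

Two random variables are $(\varepsilon,\delta)$-indistinguishable if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-private if replacing one input record gives indistinguishable outputs. For an interactive algorithm, the output is the view of an arbitrary adversary.

**Lemma 2.1** (subsampling; Balle et al., 2018). *Running an $(\varepsilon_0,\delta_0)$-private algorithm on a uniformly random $q$ fraction of the records is $(qe^{\varepsilon_0},\delta_0)$-private.*

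We use the following standard form of the Gaussian mechanism.

**Lemma 2.2.** *Consider two processes that each release finitely many numbers. Given the previous numbers, the $i$th is Gaussian with variance $1$. Its mean is $\mu_i$ in the first process and $\mu_i'$ in the second, both functions of the previous numbers. Let $\gamma\le1\le\Lambda$. Suppose that under the first process $\sum_i(\mu_i-\mu_i')^2\le\gamma^2/(8\Lambda)$ except with probability $\delta_0$. Then every event $E$ satisfies $\Pr_1[E]\le e^\gamma\Pr_2[E]+\delta_0+e^{-\Lambda}$.*

*Proof.* Let $d_i=\mu_i-\mu'_i$ and let $\zeta_i$ be the noise. The log-likelihood ratio is $\sum\zeta_id_i+\frac12\sum d_i^2$. Apply Markov's inequality to $\exp(s\sum\zeta_id_i-\frac{s^2}2\sum d_i^2)$, which has mean $1$, with $s=4\Lambda/\gamma$. ∎

### 2.2 Preliminaries from PAC learning

Let $C\subseteq\{0,1\}^X$ have VC dimension $d$. Its dual class consists of the maps $c\mapsto c(x)$ for $x\in X$, and has VC dimension less than $2^{d+1}$. We fix well-orderings of $X$ and $C$. We ignore measurability; the reader may take $X$ countable.

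Write $\mathrm{error}_{\mathcal D}(c,h)=\Pr_{x\sim\mathcal D}[c(x)\ne h(x)]$. The *VC bound* says that, except with probability $\beta$, a sample of $O((d\log(1/a)+\log(1/\beta))/a)$ points has the following property. For all $c,c'\in C$, $\mathrm{error}_{\mathcal D}(c,c')$ is at most $a$ plus twice their empirical distance.

### 2.3 Preliminaries from private prediction

**Definition 2.3** (Naor et al., 2023). A predictor receives $n$ labeled examples. In each later round it selects a hypothesis, receives a query, and returns the value of the hypothesis on the query. It is an *$(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor* for $C$ if the following hold.

1. **Prediction.** Let the examples and queries be i.i.d. from any $\mathcal D$, with the examples labeled by any $c\in C$. With probability at least $1-\beta$, all selected hypotheses have error at most $\alpha$.
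2. **Privacy.** An adversary chooses the training set and, adaptively, the queries. For at most one record, either an example or a query, it supplies two alternatives. It sees every answer except the one to that query. Over any finite horizon, its views under the two alternatives are $(\varepsilon,\delta)$-indistinguishable.

## 3 Towards optimal everlasting prediction

We first identify the rate to aim for. Consider a predictor for thresholds, and sort its first $2n$ records.

Within a window of about $1/\varepsilon$ records, privacy makes the predicted labels behave almost exchangeably. The average label can therefore change by only $O(\sqrt\varepsilon)$ from one window to the next. Passing from label $0$ to label $1$ takes $\Omega(\varepsilon^{-1/2})$ windows and causes $\Omega(\varepsilon^{-3/2})$ mistakes. Appendix A makes this precise.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $C$ have infinite Littlestone dimension, and let $\alpha,\varepsilon\le c_0$, $\beta\le1/16$ and $\delta\le\varepsilon^2$. Every $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor for $C$ has $n\ge c_0/(\alpha\varepsilon^{3/2})$.*

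## 4 Tools from prior works

**Algorithm `LabelBoost`** [Beimel et al., 2021]. Given a labeled database, this algorithm takes one concept for each dichotomy of its points. It selects one of them by the exponential mechanism with parameter $1$, scored by the number of errors, and relabels the database with it.

**Lemma 4.1** (Beimel et al., 2021). *Applying an $(\varepsilon,\delta)$-private algorithm to the output of `LabelBoost` is $(\varepsilon+3,4e\delta)$-private.*

**Compression by majority** [Moran and Yehudayoff, 2016]. The next statement is the construction behind their compression theorem.

**Lemma 4.2.** *Let $\mathcal F\subseteq\{0,1\}^\Omega$ have finite VC dimension. Fix a rule that maps each realizable sample to a consistent member of $\mathcal F$. There are an integer $s$ and an odd integer $w$ such that the following holds. For every finite $Y\subseteq\Omega$ and $g\in\mathcal F$, there are $w$ samples, each of at most $s$ points of $Y$ labeled by $g$, such that the majority of the $w$ resulting functions equals $g$ on $Y$.*

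We fix $s,w$ that work for both $C$ and its dual, under the rule "take the first consistent element."

## 5 A Generic Construction

### 5.1 Probes, seeds and tests

Let $c_1,\dots,c_K\in C$ be the teachers, identified with their indices, and let $\pi(x)=\frac1K\sum_zc_z(x)$. A point $x$ is *contested* if $\pi(x)\in[\frac1{10},\frac9{10}]$.

For $V\subseteq[K]$ we define four kinds of finite strings *over $V$*. Whenever no consistent element exists, a fixed default is used.

- A *description* is a list of at most $s$ pairs $(z,b)\in V\times\{0,1\}$. It denotes the first $x\in X$ with $c_z(x)=b$ for all these pairs. Let $X_V$ be the set of points so denoted.
- A *probe* $p$ is a list of $w$ descriptions. For a function $g$ defined on $X_V$, let $g(p)$ be the majority of $g$ on the $w$ points.
- A *seed* $\omega$ consists of $w$ lists of at most $s$ labeled descriptions, and one additional index from $V$. It denotes $h_\omega$, the majority of the first concepts consistent with the lists.
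- A *test* is a pair of probes $(p,p')$, which *hits* $g$ if $g(p)\neq g(p')$, or a pair $(p,b)$ with $b\in\{0,1\}$, which hits $g$ if $g(p)=b$. A family of tests hits $g$ if one of its members does.

The *owners* of a string are the teachers appearing in it. There are at most $\ell=2ws^2+1$ of them, and a seed has at least one. A string *avoids* $Z$ if none of its owners is in $Z$. Lemma 4.2 gives:

**(P1)** For all $x$ and $V$, some probe $p$ over $V$ has $c_z(p)=c_z(x)$ for all $z\in V$.

**(P2)** For all $c\in C$ and $V\ne\emptyset$, some seed $\omega$ over $V$ has $h_\omega=c$ on $X_V$.

**Parameters.** Fix $\eta\in(0,1/10)$ and put
$$\kappa=\tfrac1{200},\qquad B=2/\kappa,\qquad f=K^{\eta/(4B+7)},\qquad N=K^{\ell+2}.$$
Let $M$ be an integer constant with $N\le f^{M/100}$, and let $G=4M\ell$. For a constant $\xi>0$ put
$$\Lambda=\lceil K^\xi\rceil,\quad L=\Lambda^7,\quad b_1=1,\quad b_{i+1}=\frac{b_i^2}L,\quad H=\frac{\Lambda^3}{b_\ell^2},\quad\theta=\frac{b_\ell}{LH},$$
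$$k=\Big\lfloor\frac{\theta K}H\Big\rfloor,\quad\lambda=\frac kK,\quad t=\Big\lceil\frac{4k}L\Big\rceil,\quad\rho=\frac{\Lambda^{20}}{k^2},\quad R_0=2\Lambda,\quad R=10R_0G^M.$$
Implicit constants depend only on $C$ and $\eta$, and not on $\xi$. The numbers $1/b_\ell,H,1/\theta,1/\lambda,R$ are all $\Lambda^{O(1)}$. We take $\xi$ so small that each quantity of the form $\Lambda^{O(1)}$ below is at most $f$, and then take $K$ sufficiently large.

### 5.2 Selecting the voters

We define the selection for any set $P\subseteq[K]$ of teachers. It is run with $P=[K]$. For a family $\mathcal Y$ of tests, let $\pi(\mathcal Y)$ be the number of teachers in $P$ that it hits, divided by $K$.

A *table* $\sigma$ has $k$ rows of $R$ slots. Each slot is empty or holds a seed over $P$, and seeds in different slots have disjoint owners. The number of (slot, seed) pairs is at most $N$, and so is the number of tests.

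The table is *valid for* $U\subseteq P$ if the seeds in each row $j$ all denote the same function $g_j$ on $X_U$. Let $|\sigma_j|$ be the number of seeds in row $j$. Put $a_j=(|\sigma_j|-R_0)_+$ and $A(\sigma)=\sum_ja_j$, and define
$$\mathrm{viol}(\sigma,U)=\max_{\mathcal Y}\Big(\sum_{j:\ \mathcal Y\text{ hits }g_j}a_j-A(\sigma)\,\pi(\mathcal Y)\Big)_+ ,$$
where $\mathcal Y$ ranges over families of at most $t$ tests over $U$.

The next factor limits the weight that the seeds of one teacher can add to a table. For $U'\subseteq U$, the *$U'$-cell* of a nonempty row $j$ is the set of seeds over $P$ that agree with $g_j$ on $X_{U'}$. An empty row has an empty cell. A pair $Z\subseteq P$, $\tau\in[N]^k$ is *feasible for* $(\sigma,U')$ if every $z\in P\setminus Z$ satisfies
$$\sum_j\frac{\#\{\text{seeds in the $U'$-cell of row $j$ that avoid $Z$ and are owned by $z$}\}}{\tau_j}\le1.\tag{1}$$
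Under $(Z,\tau)$, a seed in row $j$ has *value* $1/\tau_j$ if it avoids $Z$, and $1/N$ otherwise. Let
$$\Gamma(\sigma,U)=\min_{U'\subseteq U}\ f^{|U\setminus U'|}\sum_{(Z,\tau)\text{ feasible for }(\sigma,U')}\lambda^{|Z|}\prod_{\text{seeds of }\sigma}\text{value}.$$

> **Algorithm `Select`**
>
> 1. Sample $U\subseteq P$ and a table $\sigma$ valid for $U$, with probability proportional to
> $$W(\sigma,U)=\lambda^{|P\setminus U|}\cdot N^{-\#\{\text{nonempty rows}\}}\cdot\Gamma(\sigma,U)\cdot f^{A(\sigma)-B\cdot\mathrm{viol}(\sigma,U)}.$$
> 2. Put each row $j$ in $J$ independently with probability $\phi(|\sigma_j|)$. Here $\phi(0)=0$, $\phi(i)=2^{i-R_0}/R$ for $1\le i\le R_0$, and $\phi(i)=(1+i-R_0)/R$ for $i\ge R_0$.
> 3. Output $o=(U,J,(g_j)_{j\in J})$. The functions $g_j:X_U\to\{0,1\}$ for $j\in J$ are the *voters*.

Write $o-z$ for the result of removing $z$ from $U$ and restricting the voters to $X_{U\setminus\{z\}}$. The following claims are proved in Appendix B.

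**Claim 5.1** (privacy of `Select`). *Let $P=[K]$ and $P^-=P\setminus\{z\}$. For every event $E$,*
$$\Pr_P[o-z\in E]\le f^{2B+3}\Pr_{P^-}[o\in E]+e^{-\Lambda},\qquad\Pr_{P^-}[o\in E]\le f^{2B+3}\Pr_P[z\notin U,\ o\in E].$$

**Claim 5.2** (accuracy of `Select`). *Let $P=[K]$. With probability at least $1-e^{-\Lambda}$, we have $|U|\ge(1-\kappa)K$ and $|J|\ge k/\Lambda$, and every family $\mathcal Y$ of at most $t$ tests over $U$ hits at most a $\pi(\mathcal Y)+2\kappa$ fraction of the voters.*

### 5.3 Answering queries

**Accounts.** Each voter has an account with budget $1$. Each set $I\subseteq U$ with $1\le|I|\le\ell$ has an account with budget $b_{|I|}$. The account of teacher $z$ is that of $\{z\}$.

The algorithm proceeds in steps, and each step adds charges to accounts. For each account, of budget $b$, and each completed dyadic interval of steps, it records the total charge in the interval plus independent noise $\mathcal N(0,(b/\Lambda^2)^2)$. The *noisy balance* is the sum of the records in the dyadic decomposition of the steps so far. After each step, every account whose noisy balance exceeds its budget is *retired* for good. The other accounts are *active*.

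A probe or test over $U$ is *allowed* if no subset of its owners is retired.

**Items.** A step has a set of *items*, and each item $i$ has a set $S(i)$ of active teachers.

- In a *query step* for $x$, the items are the allowed probes $p$. The set $S(p)$ consists of the active teachers with $c_z(p)\ne c_z(x)$.
- In a *balancing step*, the items are the allowed tests $(p,p')$ that hit at least $L$ active voters. The set $S(p,p')$ consists of the active teachers that the test hits.

Item $i$ has weight $e^{-\theta|S(i)|}$. There is also a dummy item with weight $e^{-4H}$, no owners and $S=\emptyset$.

The *law* $\mu$ of the step is defined as follows. Form a *bag* containing each teacher of $U$ independently with probability $\theta$. Then choose among the items whose owners all lie in the bag, with probability proportional to weight.

**Charges.** Item $i$ charges $1$ to every nonempty set of its owners, and a further $\theta$ to each teacher in $S(i)$. A test also divides a total charge of $1$ equally among the active voters it hits.

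A step of *rate* $r$ adds $r$ times the expected charges under $\mu$. No item is actually drawn. We call $r\mu(i)$ the *mass* of $i$ in the step.

For a probe $p$ let
$$F(p)=\frac{\sum_{j\text{ active}}g_j(p)}{\max\{|J|,k/\Lambda\}},$$
and let $F=0$ on the dummy. Let $v(x)$ be the mean of $F$ under the law of a query step for $x$ in the current state.

> **Algorithm `Vote`**
>
> Run `Select`. Then repeat at most $e^\Lambda$ times:
>
> 1. Perform a uniformly random number, between $1$ and $\lceil e^{3\Lambda}\rceil$, of balancing steps of rate $\rho$.
> 2. Draw $\zeta\sim\mathcal N(0,\Lambda^{-2})$. Select the hypothesis $h(x)=\mathbb 1[\bar v(x)+\zeta>1/2]$, where $\bar v$ is $v$ clipped to $[\frac13,\frac23]$.
> 3. Receive a query $x$ and answer $h(x)$.
> 4. Perform a query step for $x$, of rate $\rho\cdot\exp\big(-\Lambda^3\,\mathrm{dist}(v(x),[\frac14,\frac34])\big)$.

Appendix C proves:

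**Theorem 5.3.** *Let $C$ have finite VC dimension and let $\eta\in(0,1/10)$. There are $\xi>0$ and $K_0$ such that, for all $K\ge K_0$, Algorithm `Vote` has the following properties against adaptive adversaries.*

1. *It is $(\eta\ln K,e^{-\Lambda/2})$-private with respect to replacing a teacher.*
2. *It is $(K^{-2+\eta},e^{-\Lambda})$-private with respect to replacing a query whose answer is withheld.*
3. *With probability at least $1-e^{-\Lambda/2}$, as long as at most $K^{3-\eta}$ queries have been contested, every selected hypothesis equals the teachers' majority on all uncontested points.*

### 5.4 The everlasting predictor

Let $c_1$ be a sufficiently large constant, and put
$$K_1=\Big\lceil\max\Big\{\varepsilon^{-1/(2-4\eta)},\ \big(c_1\ln\tfrac1{\alpha\beta\delta\varepsilon}\big)^{2/\xi}\Big\}\Big\rceil,\qquad K_i=2^{i-1}K_1,\qquad\Lambda_i=\lceil K_i^\xi\rceil.$$
Let $\alpha_i=2^{-i}\alpha/300$ and $m_i=\lceil c_2\Lambda_i/\alpha_i\rceil$, where $c_2$ is large in terms of $d$ and is fixed before $c_1$. Let $n_i=\lceil2e^3K_i^{1+\eta}m_i/\varepsilon\rceil$.

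> **Algorithm `Everlasting`**
>
> The input is a labeled database $S_1$ of size $n_1$. In phase $i=1,2,\dots$:
>
> 1. Sample $K_im_i$ records of $S_i$ without replacement, and apply `LabelBoost` to them.
> 2. Split the result into $K_i$ parts of size $m_i$. For each part, take the first consistent concept as a teacher.
> 3. Answer $n_{i+1}$ queries with `Vote`. These queries and their answers form $S_{i+1}$.

Appendix D proves:

**Theorem 5.4.** *For every class $C$ of finite VC dimension and every $\eta'>0$ there is a constant $c$ such that the following holds. For all $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$, there is an $(\alpha,\beta,\varepsilon,\delta,n)$-private everlasting predictor for $C$ with*
$$n\le\frac{c}{\alpha\,\varepsilon^{3/2+\eta'}}\,\ln^c\frac1{\alpha\beta\delta}.$$

**Remark 5.5.** Suppose that examples require privacy $\varepsilon_S\le1$ and queries require $\varepsilon_Q\le\varepsilon_S$. Use $\varepsilon_Q$ in all parameters, except that $n_1$ is defined with $\varepsilon_S$ in its denominator. The same proof gives $n=\tilde O(\alpha^{-1}\varepsilon_S^{-1}\varepsilon_Q^{-1/2-\eta'})$.

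Conversely, take any such predictor and sample its training set from $O(n\varepsilon_S/\varepsilon_Q)$ examples. Sampling at rate $q$ gives privacy $q(e^{\varepsilon_S}-1)$ [Balle et al., 2018], so all records now have privacy $\varepsilon_Q$. Whenever Theorem 3.1 applies with $\varepsilon=\varepsilon_Q$, it gives $n=\Omega(\alpha^{-1}\varepsilon_S^{-1}\varepsilon_Q^{-1/2})$.

## A Proof of Theorem 3.1

The notation of this appendix is independent of Section 5. Put $s=\lfloor1/(100\varepsilon)\rfloor$, $m=\lfloor\sqrt s/20\rfloor$ and $n=\lfloor ms/(200\alpha)\rfloor$. A predictor can ignore extra examples, so it suffices to rule out this value of $n$.

Run the predictor for $n$ queries, so that its input has $2n$ records. The *output* of a record is its predicted label if it is a query, and $0$ if it is a training example.

Since the Littlestone dimension is infinite, $C$ realizes all thresholds on arbitrarily large finite ordered sets [Alon et al., 2019]. The *pattern* of an input with distinct points consists of the relative order of its records and the training labels.

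Color each $2n$-subset of such an ordered set by the list, over all patterns, of suitably rounded output distributions. For any $\zeta>0$, Ramsey's theorem gives an arbitrarily large subset $Y$ on which inputs with the same pattern have output distributions within total variation $\zeta$.

Fix $2n$ labeled points of $Y$ and assign them to the records uniformly at random. A *block* is a set of $s$ consecutive points among them.

**Claim A.1.** *If $A_1,\dots,A_4$ are the average outputs of four consecutive blocks, then $\mathbb E(A_1-A_2)^2\le4/s$.*

*Proof.* Let $Q$ be any $2s$ of these $4s$ points. Let $V(Q)$ be the expected squared difference between the average outputs of the lower and upper halves of $Q$.

At a cost of $\zeta$, we may assume that the points are far apart in $Y$. Move the other $2s$ records of the four blocks to just below the first block, ordered by record index. Set the training labels of all $4s$ records to $0$. This changes at most $4s$ records, and changes no query in $Q$.

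The distribution of the resulting pattern does not depend on $Q$, and neither do the ranks occupied by $Q$. By group privacy, there is thus a number $V^*$ such that for every $Q$,
$$e^{-0.04}V^*-\delta'\le V(Q)\le e^{0.04}V^*+\delta',$$
where $\delta'=5s\delta+3\zeta\le1/(10s)$ for small $\zeta$.

Now let $Q$ consist of $s$ random points of the first two blocks and $s$ random points of the last two. Each of the two sample means has variance at most $1/(4s)$, so
$$\mathbb E\,V(Q)\le\tfrac14\mathbb E(A_1+A_2-A_3-A_4)^2+\tfrac1{2s}.$$
We also have the identity
$$(A_1+A_2-A_3-A_4)^2=\sum_{i\le2<j}(A_i-A_j)^2-(A_1-A_2)^2-(A_3-A_4)^2.$$
Each of the six squares on the right has expectation $V(Q')$ for some $Q'$. Hence $(1.5e^{-0.04}-e^{0.04})V^*\le\frac1{2s}+2.5\delta'$. This gives $V^*\le2/s$, and the claim follows. ∎

Let $\mathcal D$ be uniform on $Y$, and let the target be the middle threshold. Let $\mathcal G$ be the event that all hypotheses have error at most $\alpha$, and let $X$ be the number of wrong answers. Then $\mathbb E[X\mathbb 1_{\mathcal G}]\le\alpha n$.

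By Markov's inequality and a Chernoff bound, we can fix the unordered set of $2n$ sampled points so that:

- the points are distinct, with at least $n/2\ge(m+3)s$ on each side of the threshold;
- conditioned on this set, $\Pr[\neg\mathcal G]\le1/8$ and $\mathbb E[X\mathbb 1_{\mathcal G}]\le4\alpha n\le ms/50$.

Each point is a query with probability $1/2$. Hence one of the $m$ blocks just below the threshold has expected average at most $\frac18+\frac1{50}$. Likewise, one of the $m$ blocks just above it has expected average at least $\frac12-\frac18-\frac1{50}$. These differ by at least $0.21$.

By Claim A.1, they differ by at most $2m\cdot2/\sqrt s\le0.2$, a contradiction. ∎

## B Analysis of Algorithm `Select`

### B.1 Privacy: proof of Claim 5.1

A superscript "$-$" refers to the input $P^-$. Fix a valid pair $(\sigma,U)$ for $P^-$.

If $(Z,\tau)$ is feasible over $P^-$, then $(Z\cup\{z\},\tau)$ is feasible over $P$, with the same values. Also $\mathrm{viol}\le\mathrm{viol}^-$. Hence
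$$W(\sigma,U)\ge\lambda^2W^-(\sigma,U).\tag{2}$$

Call a valid pair $(\sigma^+,U^+)$ for $P$ an *extension* of $(\sigma,U)$ if $U^+\setminus\{z\}=U$ and deleting the seed owned by $z$, if there is one, leaves $\sigma$. Every valid pair for $P$ extends exactly one valid pair for $P^-$. We show that
$$\sum_{\text{extensions}}W(\sigma^+,U^+)\le4(R+3)f^{2B+2}\,W^-(\sigma,U).\tag{3}$$

We have $A(\sigma^+)\le A(\sigma)+1$. Every test over $U$ is a test over $U^+$, and $A(\sigma^+)\pi(\mathcal Y)\le A(\sigma)\pi^-(\mathcal Y)+2$ because $A(\sigma)\le K$. So $\mathrm{viol}(\sigma^+,U^+)\ge\mathrm{viol}^-(\sigma,U)-2$, and the last factor of $W$ grows by at most $f^{2B+1}$. The first factor does not grow.

Let $U'$ attain the minimum in $\Gamma^-(\sigma,U)$, and use the same $U'$ to bound $\Gamma(\sigma^+,U^+)$. This costs a factor of at most $f$. If $(Z,\tau)$ is feasible for $(\sigma^+,U')$ over $P$, then $(Z\setminus\{z\},\tau)$ is feasible for $(\sigma,U')$ over $P^-$, and the seeds of $\sigma$ keep their values.

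Fix $U^+$ and $(Z,\tau)$. Over all $\sigma^+$ for which this pair is feasible, we sum the extra factor due to the added seed.

- Adding no seed contributes $1$.
- A seed added to an empty row carries the factor $1/N$. These contribute at most $1$ in total.
- A seed that does not avoid $Z$ has value $1/N$. These also contribute at most $1$.
- Any other added seed lies in the $U'$-cell of its row, avoids $Z$ and is owned by $z$. It has at most $R$ possible slots. By (1), these contribute at most $R$.

There are two choices for $U^+$ and two for $Z\cap\{z\}$. This proves (3).

By (2) and (3), the ratio of the normalizing constants for $P$ and $P^-$ lies between $\lambda^2$ and $4(R+3)f^{2B+2}$. So both inequalities of the claim hold for the outcome of Step 1, with factor $4(R+3)f^{2B+2}/\lambda^2\le f^{2B+3}/2$ and no additive term.

For Step 2, note that $\phi$ is increasing and that $\phi(i)\le2\phi(i-1)$ for $i\ge2$. An added seed therefore multiplies the probability of any $J$ by at most $2$, unless it is alone in its row and that row is kept. This exception has probability at most $\phi(1)\le e^{-\Lambda}$. ∎

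### B.2 Accuracy: proof of Claim 5.2

**Claim B.1.** *The total weight $\sum W(\sigma,U)$ is at least $f^{5kR_0}$.*

*Proof.* Put $\kappa'=\kappa/40$.

*Targets.* There are at most $(N+1)^t=e^{o(k)}$ families of at most $t$ tests. By Hoeffding's inequality, there are teachers $c^1,\dots,c^k$, with repetition allowed, of which each such family $\mathcal Y$ hits at most a $\pi(\mathcal Y)+\kappa'$ fraction.

*Reserve seeds.* Choose $R\ell/\kappa'$ seeds for each $j$, one at a time. Each time, apply (P2) to $c^j$ and the set of teachers that do not yet own a chosen seed. Let $U_0$ be the set of teachers left at the end, so that $|P\setminus U_0|=O(kR)$.

The reserve seeds have disjoint owners, and those of row $j$ agree with $c^j$ on $X_{U_0}$. Hence, for any set $Z$ of at most $kR\ell$ teachers, all but $\kappa'k$ rows have a reserve seed avoiding $Z$.

*Choosing a scale.* Let $n_j(U',Z)$ be the number of seeds that avoid $Z$ and agree with $c^j$ on $X_{U'}$, or $1$ if there are none. Put $u=MkR$, and for $0\le i\le M$ define
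$$\psi_i=\max_{U'\subseteq U_0,\ |U_0\setminus U'|\le iu}\ \ \min_{|Z|\le kR\ell/G^i}\ \sum_j\log_fn_j(U',Z).$$
These numbers lie in $[0,kM/100]$, so some $i<M$ has $\psi_{i+1}\le\psi_i+k/100$. Let $U$ attain $\psi_i$, and put $r=R/G^i\ge10R_0G$.

*Counting tables.* Fill the first $r$ slots of every row in turn. In row $j$, use any seed that agrees with $c^j$ on $X_U$ and avoids the owners used so far. Leave the slot empty only if there is no such seed.

Every run uses a set $Z$ of at most $kr\ell$ owners. The product of its numbers of choices is therefore at least $\prod_jn_j(U,Z)^r\ge f^{r\psi_i}$. The reciprocals of these products sum to $1$ over all runs, so we obtain at least $f^{r\psi_i}$ tables, all valid for $U$.

By the property of the reserve seeds, each such table has $r$ seeds in all but $\kappa'k$ rows. Hence $A(\sigma)\ge(1-\kappa')k(r-R_0)\ge0.8kr$. By the choice of targets, $\mathrm{viol}(\sigma,U)\le2\kappa'kr=0.1kr/B$.

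*Bounding $\Gamma$.* We show that each such table has $\Gamma(\sigma,U)\ge f^{-r\psi_i-kr/50}$. Consider any $U'\subseteq U$.

Suppose first that $|U\setminus U'|>u$. The pair $Z=\emptyset$, $\tau\equiv N$ is feasible. So the expression being minimized is at least $f^uN^{-kr}\ge1$.

Otherwise there is $Z_0$ with $|Z_0|\le kr\ell/G$ and $\sum_j\log_fn_j(U',Z_0)\le\psi_{i+1}$. Set $\tau_j=n_j(U',Z_0)$. With $Z=Z_0$, the left sides of (1) sum to at most $\ell k$ over all teachers. Adding the at most $\ell k$ teachers that violate (1) gives a feasible pair $(Z,\tau)$ with $|Z|\le2kr\ell/G=kr/(2M)$.

Each member of $Z$ owns at most one seed of $\sigma$, and $\lambda\ge1/N$. So this pair contributes at least
$$(\lambda/N)^{|Z|}\prod_j\tau_j^{-r}\ge f^{-kr/100}f^{-r\psi_{i+1}}\ge f^{-r\psi_i-kr/50}.$$

*Conclusion.* Since $|P\setminus U|=O(kr)$, we have $\lambda^{|P\setminus U|}\ge f^{-kr/100}$. Also $N^{-k}\ge f^{-kr/100}$. Our tables therefore have total weight at least $f^{(0.8-0.1-0.04)kr}\ge f^{5kR_0}$. ∎

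**Claim B.2.** *For all $U$ and $A$, the sum of $N^{-\#\{\text{nonempty rows}\}}\,\Gamma(\sigma,U)$ over valid tables with $A(\sigma)=A$ is at most $e^{-k}f^{(A+kR_0)/10}$.*

*Proof.* Bound $\Gamma$ using $U'=U$. First choose the leftmost seed of each nonempty row, with its slot. With their factors $1/N$, these choices contribute at most $e$, and they determine the cells.

Next choose a feasible pair $(Z,\tau)$. With the factor $\lambda^{|Z|}$, this contributes at most $(1+\lambda)^KN^k\le e^kN^k$.

There remain $m\le A+kR_0$ seeds. Every seed has an owner, so by (1) the values of all available (slot, seed) pairs sum to at most $RK+1$. For each $m$, these choices contribute at most $(RK+1)^m/m!\le e^k(2R/\lambda)^m$.

The total is at most $2e^{2k+1}N^k(2R/\lambda)^{A+kR_0}$. This is within the claimed bound, since $R/\lambda=\Lambda^{O(1)}$ and $R_0\to\infty$. ∎

We have $\sum_U\lambda^{|P\setminus U|}\le e^k$. Claim B.2 therefore bounds the weight of three bad events.

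- Pairs with $A\le kR_0$ have weight at most $(kR_0+1)f^{1.2kR_0}$.
- Pairs with $\mathrm{viol}>\kappa A$ have weight at most $\sum_Af^{-A+(A+kR_0)/10}\le2f^{kR_0/10}$.
- Pairs with $|U|<(1-\kappa)K$ have weight at most $2^K\lambda^{\kappa K}(kR+1)f^{2kR}\le1$, because $kR\ln f=o(K)$.

By Claim B.1, their total probability is at most $f^{-3kR_0}$. Suppose that none of them occurs.

In Step 2, row $j$ is kept with probability between $a_j/R$ and $(a_j+1)/R$. So $\mathbb E|J|\ge A/R=\Omega(k)$. The expected number of voters hit by $\mathcal Y$ is at most $(\pi(\mathcal Y)+\kappa)A/R+k/R$.

By Hoeffding's inequality, all these $e^{o(k)}$ counts are within $\kappa A/(10R)$ of their means, except with probability $e^{-\Omega(k)}$. Claim 5.2 follows. ∎

## C Analysis of Algorithm `Vote`: proof of Theorem 5.3

### C.1 Some technical facts

Fix any output of `Select`. There are at most $e^{5\Lambda}$ steps. So each step lies in at most $8\Lambda$ recorded intervals, and each noisy balance sums at most $8\Lambda$ records.

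Call a quantity *negligible* if it is $e^{-\Omega(\Lambda^2)}$. It stays negligible when multiplied by $\mathrm{poly}(K)$ and summed over all steps.

Because of the dummy, items with $\theta|S|>5H$ have negligible total probability in every step. Every other item has total charge at most $6H$.

A state is *balanced* if every non-dummy item of a balancing step has $\theta|S|>4H$. Define the following good event.

> **Event $\mathcal E$.** Every noisy balance is always within a quarter of its budget of the true balance, and the state is balanced whenever a hypothesis is selected.

Retired accounts receive no charges, and a step adds at most $2\rho\le b_\ell/2$ to any account. So, while the noise bound holds, *no balance exceeds twice its budget, and a retired account has received at least $3/4$ of its budget.*

**Claim C.1.** $\Pr[\mathcal E]\ge1-e^{-\Lambda}$.

*Proof.* The noise bound fails with negligible probability, by Gaussian tails.

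In an unbalanced state, some test has weight at least that of the dummy. Its owners lie in the bag with probability at least $\theta^\ell$. A balancing step from this state therefore charges the voters at least $\rho\theta^\ell/2$ in total. The voters can receive at most $2k$.

Imagine running Step 1 to its maximum length. While the noise bound holds, only $\mathrm{poly}(K)$ of the states visited are unbalanced. The stopping time is independent of this run, so the final state is unbalanced with probability at most $\mathrm{poly}(K)e^{-3\Lambda}$. Take a union bound over $e^\Lambda$ rounds. ∎

Call a probe *near* $x$ if it is allowed and has $\theta|S|\le3H$ in a query step for $x$.

**Claim C.2.** *On $\mathcal E$, the following hold for every $x$ whenever a hypothesis is selected.*

1. *The law of a query step for $x$ gives all but negligible probability to near probes. This remains true if one teacher and all accounts containing it are deleted before the law is computed.*
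2. *Any two near probes satisfy $|F(p)-F(p')|\le2L\Lambda/k$.*

*Proof.* Call two distinct teachers adjacent if they lie in a common retired set. The items owned by a teacher have total mass at most $2$, and each charges at most $2^\ell$ sets. So the degrees are at most $\Delta=O(1/b_\ell)$.

Fix a set $Q$ of at most $2\ell$ teachers. Let $V$ be the set of active teachers in the bag that have no neighbor in the bag or in $Q$.

Consider a probe with $|S|>H/\theta$. Among the members of $S$ with no neighbor in $Q$, we can greedily pick $\Omega(H/(\theta\Delta^2))=\Omega(\Lambda^3/\theta)$ teachers with disjoint closed neighborhoods. They lie in $V$ independently, each with probability at least $\theta(1-\theta)^\Delta\ge\theta/2$. Hence, except with negligible probability, $V$ meets $S$ for every such probe.

The probe $p''$ given by (P1) for $x$ and $V$ is allowed, and $S(p'')\cap V=\emptyset$. Therefore $\theta|S(p'')|\le H$.

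Thus the bag contains an item of weight at least $e^{-H}$. The dummy and the probes with $\theta|S|>2H$ have total weight at most $(N+1)e^{-2H}$. This argument uses only the degree bound, so it also applies after a teacher is deleted. Restoring that teacher adds at most $\theta$ to $\theta|S|$. This proves part 1.

For part 2, let $Q$ be the set of owners of $p$ and $p'$, and take $p''$ as above. No owner of $p''$ has a neighbor in $Q$. So the tests $(p,p'')$ and $(p',p'')$ are allowed, and both have $\theta|S|\le4H$. Since the state is balanced, each hits fewer than $L$ active voters. ∎

### C.2 Privacy analysis

**Privacy of the teachers.** We first compare two runs with the output of `Select` fixed.

**Claim C.3.** *For every output $o$ and teacher $z$, the probability of any event in the adversary's view under $o$ is at most $e$ times its probability under $o-z$, plus $2e^{-\Lambda}$.*

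*Proof.* Assume $z\in U$, since otherwise the runs are identical. Fix the adversary's coins, the numbers of balancing steps, and the noise of the accounts containing $z$.

The *transcript* consists of the records of all other accounts and the numbers $\bar v(x)+\zeta$. In both runs, each entry is Gaussian with mean determined by the earlier entries.

We bound the differences of the means along a transcript of the run with $z$ on which $\mathcal E$ holds. On this transcript, both runs retire the same accounts not containing $z$. We omit negligible additive terms throughout.

*One step.* Let $\mu^+$ and $\mu$ be the laws with and without $z$. Let $\mu^\circ$ be the restriction of $\mu^+$ to items not owned by $z$. Put
$$\chi=\mu^+(z\text{ is an owner})+\theta\,\mu^+(z\in S)\le2\theta.$$
A step of rate $r^+$ charges $z$ exactly $r^+\chi$. Hence $\sum r^+\chi\le2$ over all steps.

Condition on the part $D$ of the bag outside $z$, and let $\mu_D$ be the conditional law without $z$. In the run with $z$, if $z$ is not in the bag, the conditional law $\tilde\mu_D$ is $\mu_D$ reweighted by $e^{-\theta\mathbb 1[z\in S]}$. Thus $\tilde\mu_D=e^{\pm\theta}\mu_D$ pointwise, and $\|\tilde\mu_D-\mu_D\|_1\le4\theta\tilde\mu_D(z\in S)$.

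If $z$ is in the bag, its items take some probability $y_D$, and the other probabilities are scaled by $1-y_D$. So $\mu^\circ=\mathbb E_D[(1-\theta y_D)\tilde\mu_D]$, and $\mu^+(z\text{ is an owner})=\theta\,\mathbb Ey_D$. Consequently,
$$\mu^\circ=(1\pm O(\theta))\mu\text{ pointwise},\qquad\|\mu^+-\mu\|_1=O(\chi).$$

In a query step, Claim C.2 now gives
$$|v^+(x)-v(x)|=O(\chi L\Lambda/k).\tag{4}$$
The two rates therefore satisfy $r=(1\pm O(\chi))r^+$. In a balancing step they are equal. In every step, then,
$$|r^+\mu^\circ-r\mu|\le O(\theta)\,r^+\mu^\circ\text{ pointwise},\qquad\|r^+\mu^\circ-r\mu\|_1=O(r^+\chi).\tag{5}$$

*The accounts.* For an account $a$ not containing $z$, with budget $b_a$, let $\Delta_a$ be the sum over all steps of the absolute difference between its charges in the two runs. We show that $\sum_a(\Delta_a/b_a)^2=O(1/L)$ by splitting $\Delta$ into four parts.

- *Items not owned by $z$.* They charge these accounts in the same way in both runs. By (5), this part has $\Delta_a=O(\theta b_a)$ and $\sum_a\Delta_a=O(H)$. It contributes $O(\theta H/b_\ell)=O(1/L)$.
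- *Ownership charges of items owned by $z$.* These items have total mass at most $2$. Whenever one charges a set $I\not\ni z$ as owners, it equally charges $I\cup\{z\}$. So $\Delta_I\le2b_{|I|+1}=2b_{|I|}^2/L$, and $\sum_I\Delta_I\le2^{\ell+1}$. This contributes $O(1/L)$.
- *Their charges to $S$.* Each teacher receives at most $2\theta$, and the total is $O(H)$. This contributes $O(\theta H)=O(1/L)$.
- *Their charges to voters.* Each voter receives at most $2/L$, and the total is at most $2$. This contributes at most $4/L$.

Each step lies in at most $8\Lambda$ intervals. After division by the noise variances, the squared differences of all record means thus sum to $O(\Lambda\cdot\Lambda^4/L)=O(\Lambda^{-2})$.

*The answers.* By (4), the clipped values can differ only if $v^+(x)\in[\frac14,\frac34]$, and then $r^+=\rho$. Over these queries, $\sum\chi^2\le\sum\chi\le2/\rho$. After division by the variance, the squared differences sum to $O(\Lambda^2(L\Lambda/k)^2/\rho)=O(\Lambda^{-2})$.

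Apply Lemma 2.2 with $\gamma=1$, average over the randomness that we fixed, and use Claim C.1. ∎

Consider two lists of teachers that differ only at $z$. Let $q$ and $q'$ be the probabilities of an event in the adversary's view under these lists, and let $q^-$ be its probability when $z$ is absent.

Claims 5.1 and C.3 give $q\le ef^{2B+3}q^-+5e^{-\Lambda}$. The second inequality of Claim 5.1 gives $q^-\le f^{2B+3}q'$. Since $ef^{4B+6}\le K^\eta$, part 1 of the theorem follows.

**Privacy of the queries.** Fix the output of `Select`, the adversary's coins and the numbers of balancing steps. Let the transcript consist of all records, and of the numbers $\bar v(x)+\zeta$ for all rounds except the challenge round.

Along any transcript, the two runs differ only in the charges of a single step. In both runs that step has total charge at most $7H\rho$. The normalized squared differences therefore sum to at most
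$$8\Lambda\,(14H\rho\Lambda^2/b_\ell)^2=\Lambda^{O(1)}K^{-4}.$$
Lemma 2.2, with $\gamma=K^{-2+\eta}$ and $\delta_0=0$, proves part 2.

### C.3 Accuracy

Assume $\mathcal E$, the conclusion of Claim 5.2, and that every $\zeta$ has $|\zeta|<1/6$. All of this holds with probability at least $1-e^{-\Lambda/2}$.

**Claim C.4.** *Suppose that, when a hypothesis is selected, the rates of the earlier query steps sum to at most $2k$. Then $|v(x)-\pi(x)|\le1/10$ for all $x$.*

*Proof.* Each test charges the voters $1$, so the tests in balancing steps have total mass at most $2k$. The total charge to teachers is therefore $O(kH)=O(\theta K)$, and at most $\kappa K$ teachers are retired.

Next consider the tests that had $\theta|S|\le5H$ in their step. Each retired voter is hit by such tests of total mass at least $L/2$, since a test charges it at most $1/L$. Draw $t$ of these tests independently, in proportion to mass. Each retired voter is hit with probability at least $1-1/e$. So some family $\mathcal Y$ of at most $t$ such tests hits half of the retired voters.

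A teacher hit by $\mathcal Y$ is outside $U$, or retired, or in one of the $t$ sets $S$. Hence
$$\pi(\mathcal Y)\le2\kappa+\frac{5tH}{\theta K}\le3\kappa.$$
By Claim 5.2, $\mathcal Y$ hits at most a $5\kappa$ fraction of the voters. So at most a $10\kappa$ fraction of them are retired.

Let $p$ be near $x$. At most $2\kappa K+3H/\theta\le3\kappa K$ teachers distinguish $p$ from $x$. Apply Claim 5.2 to the tests $(p,0)$ and $(p,1)$. The fraction of voters with $g_j(p)=1$ is then within $5\kappa$ of $\pi(x)$. Hence $|F(p)-\pi(x)|\le15\kappa$, and Claim C.2 completes the proof. ∎

While the conclusion of Claim C.4 holds, an uncontested point has $v(x)\le0.2$ or $v(x)\ge0.8$, according to the majority. The hypothesis labels it by the majority, and its query step has negligible rate.

Contested queries contribute a total rate of at most $\rho K^{3-\eta}\le k$. By induction, the assumption of Claim C.4 holds throughout. This proves part 3. ∎

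## D Analysis of Algorithm `Everlasting`: proof of Theorem 5.4

We have $\ln n_{i+1}=O(\ln K_i+\ln\frac1{\alpha\varepsilon})$. For $c_1$ large enough, every phase therefore satisfies
$$K_i\ge K_0,\qquad\Lambda_i\ge\ln n_{i+1},\qquad e^{-\Lambda_i/2}\le2^{-i}\beta\delta/100.$$
Also $\Lambda_i\le K_i^\eta$. The sample size is $n_1=O(K_1^{1+2\eta}/(\alpha\varepsilon))$. Since $(1+2\eta)/(2-4\eta)\to1/2$ as $\eta\to0$, this gives the stated bound when $\eta$ is small in terms of $\eta'$.

### D.1 Accuracy

Let $c^{(0)}$ be the target, and let $c^{(i)}$ be the concept chosen by `LabelBoost` in phase $i$. Let $\mathrm{Bad}_i$ be the set of points on which at least a tenth of the teachers of phase $i$ disagree with $c^{(i)}$, and let $\mathrm{Bad}_0=\emptyset$.

We show by induction that the following hold, with failure probability at most $10e^{-\Lambda_i/2}$ in phase $i$:

1. $\mathrm{error}_{\mathcal D}(c^{(i-1)},c^{(i)})\le100\alpha_{i-1}$;
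2. $\mathcal D(\mathrm{Bad}_i)\le10\alpha_i$;
3. every hypothesis of phase $i$ equals $c^{(i)}$ outside $\mathrm{Bad}_i$.

The points sampled in phase $i$ are i.i.d. and independent of $\mathrm{Bad}_{i-1}$. Their labels agree with $c^{(i-1)}$ outside that set. By a Chernoff bound, $c^{(i-1)}$ has empirical error at most $20\alpha_{i-1}$.

By Sauer's lemma, the exponential mechanism makes at most $O(d\Lambda_i)$ more errors than the best concept. So $c^{(i)}$ has empirical error at most $21\alpha_{i-1}$. The empirical distance between the two concepts is at most $41\alpha_{i-1}$, and the VC bound gives item 1.

Apply the VC bound to each of the $K_i$ parts. Every teacher is then within distance $\alpha_i$ of $c^{(i)}$, and Markov's inequality gives item 2.

Points outside $\mathrm{Bad}_i$ are uncontested, and their majority label is given by $c^{(i)}$. By a Chernoff bound, the number of contested queries in the phase is at most
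$$20\alpha_in_{i+1}=O(K_i^{1+\eta}\Lambda_i/\varepsilon)\le K_i^{1+3\eta}/\varepsilon\le K_i^{3-\eta}.$$
Part 3 of Theorem 5.3 gives item 3.

Hence, with probability at least $1-\beta$, every hypothesis has error at most $100\sum_{i\ge0}\alpha_i\le\alpha$.

### D.2 Privacy analysis

**Privacy of the database $S_i$.** Changing one record in the output of `LabelBoost` replaces one teacher. By Theorem 5.3 and Lemma 4.1, phase $i$ is $(\eta\ln K_i+3,\,4e^{1-\Lambda_i/2})$-private with respect to the sampled records.

The sampling rate is at most $\varepsilon/(2e^3K_i^\eta)$. By Lemma 2.1, the phase is $(\varepsilon/2,\,4e^{1-\Lambda_i/2})$-private with respect to $S_i$.

Later phases depend on phase $i$ only through its queries and answers. The same guarantee therefore holds for the whole interaction from phase $i$ on. The case $i=1$ protects the training set.

**Privacy of a query.** Suppose first that the adversary can place its challenge only in phase $i$. We have $K_i^{-2+\eta}\le\varepsilon/2$. So by part 2 of Theorem 5.3, its two views up to the end of that phase are $(\varepsilon/2,e^{-\Lambda_i})$-indistinguishable.

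Such a view determines all records of $S_{i+1}$ except one. Whatever that record is, the preceding paragraphs apply to the rest of the interaction. By composition, the full views are $(\varepsilon,2^{-i}\delta)$-indistinguishable.

For a general adversary, split any event according to the phase of the challenge. Apply the bound for phase $i$ to the $i$th part, and sum over $i$. The part with no challenge has the same probability in both runs. The views are therefore $(\varepsilon,\delta)$-indistinguishable. ∎
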